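\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bF}{\bar F}
\newcommand{\tO}{\tilde O}

\begin{document}
\title{Semi-Implicit Imputation for Large-Scale Matrix Completion
at an $\tO(1/T^3)$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Nuclear norm regularization is a standard way to fill in a partially observed
matrix. The accelerated inexact Soft-Impute algorithm of Yao and Kwok solves
this problem at the rate $O(1/T^2)$, provided that its power method carries as
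many vectors as there are singular values above the threshold, and that the
spectrum keeps a gap. In this paper, we remove both conditions and improve the
rate. The proposed algorithm takes an implicit step on a few heavy rows and
columns, and an explicit, sampled step on the others. Suppose that each row and
column has at most $d$ observations. For every smooth convex loss, $T$
iterations with $\tO(T)$ vectors each give error $\tO(\min\{d,T\}/T^3)$ with high
probability. No strong convexity, incoherence or complementarity is assumed.
With all inner work counted, accuracy $\epsilon$ takes time
$\tO(\epsilon^{-7/6})$ times the input size when $d$ is fixed. To our knowledge,
the best previous exponent for a nearly linear time algorithm without such
assumptions was $3/2$.
\end{abstract}
\begin{IEEEkeywords}
Matrix Completion, Nuclear Norm, Acceleration, Krylov Methods
\end{IEEEkeywords}}
\maketitle
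\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{R}{atings}, signed links and many other kinds of relational data
form large matrices in which only a few entries of each row are known. The
missing entries are commonly predicted by fitting a matrix of small nuclear norm
\cite{candes,mazumder}. Let $O$ be an $m\times n$ matrix, with $m\ge n$, that is
observed on the index set $\Omega$. We consider
\begin{equation}\label{eq:mc}
\min_X F(X)\equiv\sum_{(i,j)\in\Omega}\ell(X_{ij},O_{ij})+\lambda\|X\|_*,
\end{equation}
where each $\ell(\cdot,O_{ij})$ is convex with a $\rho$-Lipschitz derivative.
We assume that a minimizer $X_*$ exists, and write $F_*=F(X_*)$.

Solvers for \eqref{eq:mc} spend most of their time on spectral computations.
Soft-Impute \cite{mazumder} performs one singular value thresholding (SVT) per
iteration, and has error $O(1/T)$ after $T$ iterations. Momentum improves this
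to $O(1/T^2)$ \cite{beck,toh}. Yao and Kwok \cite{yao} showed that momentum is
compatible with sparse matrix products and with an approximate SVT. Their main
theorem gives the rate $O(1/T^2)$ for the resulting algorithm, AIS-Impute, under
rank and gap conditions on the iterates.

For a general smooth function known only through its gradient, $1/T^2$ is
optimal \cite{nesterov}. However, the loss in \eqref{eq:mc} is a sum of scalar
functions, and each row takes part in few of them. In this paper, we use this to
obtain a faster rate. Suppose that no row or column has more than $d$
observations, and that $\|X_*\|_*$ is known up to a constant factor. For any
block size $k\ge1$, the proposed algorithm satisfies, with high probability,
\begin{equation}\label{eq:intro}
F(X_T)-F_*=O\left(\rho\|X_*\|_*^2\log^2(m+n)
\left[\frac1{T^3}+\min\Big\{1,\frac dk\Big\}
\Big(\frac1{T^2}+\frac1{kT}\Big)\right]\right).
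\end{equation}
An iteration applies polynomials of sparse matrices to $\tO(k)$ vectors, and
solves a few problems that involve only $O(k)$ rows and columns. This has three
consequences.
\begin{itemize}
\item With $k=T$, the rate is $\tO(d/T^3)$. With $k=dT$, it is $\tO(1/T^3)$.
\item With $k=T$, the rate is at least as fast as $\tO(1/T^2)$ on every pattern
$\Omega$. No condition on ranks or gaps is needed.
\item For fixed $d,\rho,\lambda$ and $\|X_*\|_*$, accuracy $\epsilon$ takes
$\tO((\|\Omega\|_1+m)\epsilon^{-7/6})$ time in total. The corresponding exponent
for Frank--Wolfe methods is $3/2$.
\end{itemize}
The full result (Theorem~\ref{thm:main}) also allows rows with more than $d$
observations, at the price of weighting them. Proofs are collected in
Appendix~\ref{app:proof}.

\textbf{Notation.}
The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and
$\|\cdot\|_*$, and $\ip{A,B}=\tr(A^\top B)$. The number of observations is
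$\|\Omega\|_1$, and $\nu=m+n$. The $i$th coordinate vector is $e_i$. A scalar
function acts on a symmetric matrix through its eigenvalues. For an index set
$H$, the matrix $E_H$ equals $E$ on $H\times H$ and is zero elsewhere. A
Gaussian matrix has independent standard normal entries. The symbol $\tO$ hides
powers of the logarithm $L$ in \eqref{eq:global}. Time is measured in exact
arithmetic operations. A scalar loss or its derivative costs $O(1)$, and an
$r\times r$ eigendecomposition costs $O(r^3)$.

\section{Related Work}

\subsection{Accelerated Inexact Soft-Impute}

At iteration $t$, AIS-Impute thresholds a sparse plus low-rank matrix
$\breve Z_t$, using $J$ power iterations on $k_t$ vectors. The analysis in
\cite{yao} builds on the theory of inexact proximal steps \cite{schmidt}. It
assumes that $J=t$, that the objective values stay bounded, and that $k_t$ is at
least the number $\breve k_t$ of singular values of $\breve Z_t$ above the
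threshold. The proof also takes the ratio of the two singular values at the
truncation point to be bounded away from one, uniformly in $t$.

The rank condition can be expensive on the sparsest patterns. Take the square
loss with only the diagonal observed, and let $O_{ii}=\lambda+1/n$. Then
$\|X_*\|_*=1$, but $\breve Z_1$ has $n$ singular values above $\lambda$.

\subsection{Frank--Wolfe and Other Low-Rank Methods}

Frank--Wolfe methods \cite{hazan,jaggi} have no rank condition. They compute
$O(1/\epsilon)$ leading singular pairs. Each pair takes $\tO(\epsilon^{-1/2})$
sparse products by the following result, which we also use.

\begin{lemma}[\cite{kw}]\label{lem:lanczos}
Let $G$ be a symmetric $\nu\times\nu$ matrix with $\|G\|_2\le b$, and let
$\gamma>0$. After $O((1+\sqrt{b/\gamma})\log(\nu/\delta))$ products with $G$,
the Lanczos method with a random start returns a unit vector $v$ such that
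$v^\top Gv\le\lambda_{\min}(G)+\gamma$ with probability at least $1-\delta$.
\end{lemma}

Conditional gradient sliding \cite{lan} needs fewer gradients, but still
$O(1/\epsilon)$ singular pairs. Under complementarity conditions, low-rank SVDs
are exact near a solution \cite{garber19}, and $O(\epsilon^{-1/2})$ of them
suffice after a burn-in phase \cite{garber25}. Linear rates are known
asymptotically, or under strong convexity, growth or complementarity conditions
\cite{hsieh,blockfw,ding,garber26}. Our concern is with bounds that hold on
every instance from the first iteration.

\subsection{Techniques}

Several ingredients below come from earlier work. Sketched matrix multiplicative
weights go back to \cite{arora}. The inverse-power potential is from \cite{alo},
and it was combined with sketching in \cite{ftcl}. Predicting the next gradient
by the current one is optimistic online learning \cite{rakhlin}. Counting two
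kinds of progress separately follows width reduction \cite{christiano}, and our
step size search is in the style of \cite{ms}. Cube-root iteration counts also
arise in \cite{christiano,bubeck,ball}, and the exponent $3$ appears in lower
bounds for smooth minimization over the $\ell_1$ ball \cite{guzman}.
Proposition~\ref{pr:krylov} is a form of the exactness of rational Krylov
methods for low-rank updates \cite{beckermann}. Computing a dominant part
exactly and sampling the rest is the idea of Hutch++ \cite{hutch}.

What is new here is the splitting along the observation pattern, the bound on
its error (Propositions~\ref{pr:regret} and~\ref{pr:heavy}), and the resulting
rate and running time.

\section{Semi-Implicit Impute}

The algorithm keeps a primal matrix $W$ and a sparse dual matrix $A$ that
accumulates gradients. An inverse power of $A$ proposes where $W$ should move.
A long step is stable if the proposal anticipates the change in the gradient
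that it will cause. We show that it is enough to anticipate this change on
$O(k)$ rows and columns.

\subsection{Matrix Completion as a Semidefinite Problem}

Number the rows $1,\dots,m$ and the columns $m+1,\dots,\nu$. Let $\cE$ contain
$(i,m+j)$ and $(m+j,i)$ for each $(i,j)\in\Omega$. Let $\deg_i$ be the number of
observations in row or column $i$. Fix any $d\ge1$, and put
$w_i=\max\{1,\deg_i/d\}$ and $D=\mathrm{Diag}(w)$. Let $a_{ij}=1/(w_iw_j)$ on
$\cE$, and $a_{ij}=0$ elsewhere. Then
\begin{equation}\label{eq:a}
a_{ij}\le1,\qquad \sum_j a_{ij}\le d\quad\text{for all } i.
\end{equation}
For a matrix $E$ supported on $\cE$, define
$\|E\|_a^2=\sum_{(i,j)\in\cE}E_{ij}^2/a_{ij}$. Note that
$\|E\|_2\le\|E\|_F\le\|E\|_a$.

For a symmetric $\nu\times\nu$ matrix $W$, let $X(W)$ be the upper right
$m\times n$ block of $D^{-1/2}WD^{-1/2}$, and let
\[
\bF(W)=\sum_{(i,j)\in\Omega}\ell(X(W)_{ij},O_{ij})+\frac\lambda2\tr(D^{-1}W).
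\]
The gradient of $\bF$ is a constant diagonal matrix plus a matrix supported on
$\cE$. Given the SVD $X_*=U_*\Sigma_*V_*^\top$, put
\[
W_*=D^{1/2}\begin{bmatrix}U_*\\V_*\end{bmatrix}\Sigma_*
\begin{bmatrix}U_*\\V_*\end{bmatrix}^\top D^{1/2}.
\]
The algorithm is given a positive number $\tau\ge\tr W_*$.

If $d\ge\max_i\deg_i$, then $D=I$ and $\tr W_*=2\|X_*\|_*$. This is the setting
of \eqref{eq:intro}, and for nonnegative losses $\tau=2F(0)/\lambda$ is always
valid. The weights are useful for uneven patterns. Suppose that no diagonal
entry of $D^{-1/2}W_*D^{-1/2}$ exceeds $\mu$ times the average one. Then
$\tr W_*\le4\mu\|X_*\|_*$ as soon as $d$ is at least the \emph{average} degree.

\begin{proposition}\label{pr:lift}
We have $F(X(W))\le\bF(W)$ for $W\succeq0$, and $\bF(W_*)=F_*$. Moreover,
$\|\nabla\bF(W_*)\|_2\le\lambda$ and $\bF(0)-F_*\le\rho\tau^2/2$. For all
symmetric $W,W'$,
\begin{equation}\label{eq:smooth}
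\frac1{2\rho}\|\nabla\bF(W)-\nabla\bF(W')\|_a^2
\le\bF(W)-\bF(W')-\ip{\nabla\bF(W'),W-W'}\le\frac\rho2\|W-W'\|_F^2 .
\end{equation}
\end{proposition}

\subsection{The Dual Matrix}

Fix an integer $k\ge1$, an accuracy $0<\epsilon\le\rho\tau^2/4$ and a failure
probability $\delta\in(0,1)$. Put
\begin{equation}\label{eq:global}
s=\lceil\log_2\nu\rceil+1,\quad q=2s-1,\quad \beta=8q\tau,\quad
\alpha=\min\Big\{1,\frac dk\Big\},\quad
L=\Big\lceil\log\frac{\nu k(\lambda\tau+\rho\tau^2)}{\epsilon\delta}\Big\rceil .
\end{equation}
Inner computations use the tolerance $\zeta=e^{-C_0L}$ and the sample size
$p=C_0kL$, where the integer $C_0$ is a sufficiently large absolute constant.

The algorithm runs in stages. A stage reduces the error from $2h$ to $h$, where
$\epsilon/2<h\le\rho\tau^2/4$. With $\kappa=\rho\tau^2/h$ and
$\bar\kappa=2^{19}s^2\kappa$, its parameters are
\begin{equation}\label{eq:stage}
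\begin{gathered}
N=\big\lceil\max\{\bar\kappa^{1/3},\,(\alpha\bar\kappa)^{1/2},\,
\alpha\bar\kappa/k\}\big\rceil,\qquad
\eta=\frac{4\tau}{Nh},\\
\gamma=\sqrt{2\rho h/N},\qquad c=2\eta\gamma,\qquad
K=50(\lambda\tau/h+\sqrt\kappa).
\end{gathered}
\end{equation}
We have $c^2=128\kappa/N^3$ and $\beta\le16s\tau$. Hence the three terms in $N$
give, in order,
\begin{equation}\label{eq:three}
c\le\frac1{12s},\qquad 24s\beta\alpha c^2\le\frac{\tau}{3N},\qquad
\beta c\sqrt{\frac\alpha k}\le\frac\tau{3N}.
\end{equation}
A stage has $5N$ iterations, and $T$ denotes their total number over all stages.
Note that $T=e^{O(L)}$. From now on, ``with high probability'' means with
probability at least $1-\delta/(3T)$, conditionally on the past.

Let $\psi(x)=\max\{x,1\}^{-s}$. Let $\varphi$ be the convex function with
$\varphi'=-\psi^2$ and $\varphi(x)=x^{-q}/q$ for $x\ge1$. The potential of a
symmetric matrix $A$ is $\Phi(A)=\tr\varphi(A)$. In the next result, $A$ moves
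to $A^+$, while the proposal is computed from a prediction $B$ of $A^+$.

\begin{proposition}\label{pr:regret}
Let $A,B,A^+$ be symmetric, with $\|A^+-B\|_2\le1/(12s)$. Then
\[
\Phi(A^+)-\Phi(A)\le-\ip{\psi(B)^2,A^+-A}+24s\,\|(A^+-B)\psi(A)\|_F^2 .
\]
\end{proposition}

The prediction error is weighted by $\psi(A)$, which is known before the step.
We can therefore decide in advance where the prediction has to be exact.

In the sequel, $G=\nabla\bF(W)$ and $\hat A=A+\eta G$. We call the state $(W,A)$
\emph{regular} if
\begin{itemize}
\item[(R1)] $A\succeq I$ and $\tr A^{-q}\le1/2$;
\item[(R2)] $\eta G\succeq-cI$;
\item[(R3)] $A\preceq KI$, $\hat A\preceq KI$, $W\succeq0$ and
$\tr W\le\beta(\nu+2)+T\tau$.
\end{itemize}

\begin{lemma}\label{lem:near}
Under (R1), every $B\succeq A-3cI$ satisfies $B\succeq I$ and $\tr B^{-2s}\le1$.
\end{lemma}

\subsection{Heavy Rows and Columns}\label{sec:heavy}

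Chebyshev iteration provides a polynomial $\pi$ of degree $O(\sqrt K L)$ with
$|x\pi(x)-1|\le\zeta$ on $[1,K]$. Put $R_0=\pi(A)$ and $R=\pi(\hat A)$. These
matrices are only applied to vectors and are never formed. In a regular state,
$R$ is positive definite and
\begin{equation}\label{eq:backward}
\|R^{-1}-\hat A\|_2\le2K\zeta\le c .
\end{equation}
Draw a $\nu\times p$ Gaussian matrix $\Gamma$, and compute the scores
\[
\hat z_i=\frac1p\big(\|e_i^\top R_0^s\Gamma\|^2+\|e_i^\top R^s\Gamma\|^2\big).
\]
The \emph{heavy set} $H$ consists of the $8k$ indices with the largest
$\hat z_i$, together with the $8k$ indices with the largest
$\sum_ja_{ij}\hat z_j$. If $\nu\le8k$, all indices are heavy.

\begin{proposition}\label{pr:heavy}
Let the state be regular, and put $z_i=(A^{-2s})_{ii}+(R^{2s})_{ii}$. With high
probability,
\begin{equation}\label{eq:light}
z_i\le\frac1k\quad\text{and}\quad\sum_ja_{ij}z_j\le\frac dk
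\qquad\text{for all } i\notin H.
\end{equation}
In that case, $\|(E-E_H)\psi(A)\|_F^2\le\alpha\|E\|_a^2$ for every symmetric $E$
supported on $\cE$.
\end{proposition}

\subsection{Approximating the Proposal}\label{sec:sample}

Let $\cK_l=\mathrm{span}\{R^je_i:1\le j\le l,\ i\in H\}$. Let $P$ be the
orthogonal projector onto $\cK_s$, and let the columns of $V$ be an orthonormal
basis of $\cK_{2s}$. There are $r\le\min\{\nu,32sk\}$ of them. Put
\[
Z=R^s(I-P)R^s .
\]
The next result splits the proposal into a part that can be computed in the
basis $V$, and the part $Z$, which does not react to changes on $H\times H$.

\begin{proposition}\label{pr:krylov}
Let $R\succ0$, let $C=C_H$ be symmetric, and suppose that $B=R^{-1}+C\succ0$.
Put $Q=V(V^\top BV)^{-s}V^\top$. Then
\[
B^{-2s}=QPQ+Z\qquad\text{and}\qquad (B^{-2s})_H=(Q^2)_H .
\]
\end{proposition}

As $Z$ can have high rank, we sample it. For each of $C_0L$ fresh $\nu\times p$
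Gaussian matrices $\Gamma$, form the factored matrix
\[
\tfrac1p\,R^s(I-P)\Gamma\Gamma^\top(I-P)R^s .
\]
Let $\hat Z$ be the one whose inner product with $G$ is smallest, and let
$\Xi=\hat Z-Z$. For $i\in H$ we have $R^se_i\in\cK_s$. Thus the rows and columns
of $Z$, $\hat Z$ and $\Xi$ indexed by $H$ are zero.

\begin{proposition}\label{pr:sample}
Let the state be regular, and let \eqref{eq:light} hold. With high probability,
$\tr\hat Z\le2$, $\ip{G,\Xi}\le0$, and
$\ip{E,\Xi}\le\sqrt{\alpha/k}\,\|E\|_a$ for all $E$ supported on $\cE$.
\end{proposition}

\subsection{The Implicit Step}

A step of length $\theta$ towards $Y$ changes the scaled gradient by
\[
\cT_\theta(Y)=\eta\big[\nabla\bF(W+\theta(Y-W))-G\big].
\]
This matrix is supported on $\cE$, and each of its entries depends only on the
same entry of $Y$. For symmetric $C=C_H$, define
\[
Q(C)=V\psi\big(V^\top(\hat A+C)V\big)V^\top,\qquad
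Y(C)=\beta\big(Q(C)PQ(C)+\hat Z\big)\succeq0 .
\]
Here $Y(C)$ is the proposal that corresponds to the anticipated change $C$. We
ask the anticipation to be correct on the heavy block:
\begin{equation}\label{eq:fixed}
C=\cT_\theta\big(\beta Q(C)^2\big)_H .
\end{equation}

\begin{proposition}\label{pr:small}
For $0\le\theta\le2/N$, equation \eqref{eq:fixed} has a solution $C_\theta$.
Given $V^\top\hat AV$, a symmetric $C$ supported on $\cE\cap(H\times H)$ with
$\|C-C_\theta\|_a\le\zeta$ can be found in
$\tO(\min\{k,m\}^3\alpha^{-1/2})$ time. Under (R3), the map
$\theta\mapsto C_\theta$ is $e^{O(L)}$-Lipschitz in $\|\cdot\|_a$.
\end{proposition}

Algorithm~\ref{alg:search} chooses $\theta$ so that the whole change in the
gradient stays small.

\begin{algorithm}[ht]
\caption{Step size search.}\label{alg:search}
\begin{algorithmic}[1]
\STATE to test a value $\theta$, compute $C$ by Proposition~\ref{pr:small}
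(with $C=0$ if $\theta=0$), $Y=Y(C)$ and $E=\cT_\theta(Y)$; the test is passed
if $\max\{\|C\|_a,\|E\|_a\}\le c$;
\STATE \textbf{if} $\theta=2/N$ passes \textbf{then return} $\theta$ and its $Y$;
\STATE bisect $[0,2/N]$, keeping a left end that passes and a right end that
fails, until the length is at most $\zeta$;
\RETURN the left end $\theta$ and its $Y$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pr:search}
Let the state be regular, and let $\tr\hat Z\le2$. The output of
Algorithm~\ref{alg:search}, with $E=\cT_\theta(Y)$, satisfies:
\begin{itemize}
\item[(a)] $\|E\|_a\le c$, and either $\theta=2/N$ or $\|E\|_a\ge c/2$;
\item[(b)] $\big|\ip{\eta G+E,\;Y-\beta\psi(\hat A+E_H)^2-\beta\Xi}\big|
\le\tau/(3N)$.
\end{itemize}
\end{proposition}

\subsection{The Proposed Algorithm}

Algorithm~\ref{alg:main} puts these pieces together. Step~6 either makes
progress with a rank-one update or establishes (R2). Step~8 is a safeguard that
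keeps the trace of $W$ bounded. Step~10 updates the dual matrix when the
objective does not drop enough. The matrix $W$ is stored as a weighted list of
factors, along with its diagonal and its entries on $\cE$.

\begin{algorithm}[ht]
\caption{Semi-Implicit Impute (SI-Impute).}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE observed entries of $O$, and $\lambda,k,d,\tau,\epsilon,\delta$.
\STATE $W=0$, $h=\rho\tau^2/2$;
\WHILE{$h>\epsilon$}
\STATE $h=h/2$, $A=2I$, and set the parameters by \eqref{eq:stage};
\FOR{$5N$ iterations}
\STATE $G=\nabla\bF(W)$; find $v$ by Lemma~\ref{lem:lanczos} with accuracy
$\gamma$ and $b=\lambda+2\sqrt{\rho h}$;
\STATE \textbf{if} $v^\top Gv\le-\gamma$ \textbf{then}
$W=W+(\gamma/\rho)vv^\top$, and go to the next iteration;
\STATE $\hat A=A+\eta G$; compute $H,V,P,\hat Z$ as in
Sections~\ref{sec:heavy} and~\ref{sec:sample};
\STATE \textbf{if} $\tr\hat Z>2$ \textbf{then} go to the next iteration;
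\STATE obtain $\theta,Y$ from Algorithm~\ref{alg:search};
$W^+=W+\theta(Y-W)$;
\STATE \textbf{if} $\bF(W^+)>\bF(W)-h/N$ \textbf{then}
$A=A+\eta\nabla\bF(W^+)$;
\STATE \textbf{if} $\bF(W^+)<\bF(W)$ \textbf{then} $W=W^+$;
\ENDFOR
\ENDWHILE
\RETURN $X(W)$ in factored form.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Time Complexity}

Let $X_t$ be the value of $X(W)$ after $t$ iterations, counted across stages.
Put $\kappa_\epsilon=\rho\tau^2/\epsilon$ and
$J=\sqrt{\lambda\tau/\epsilon}+\kappa_\epsilon^{1/4}$.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $d\ge1$, $\tau\ge\tr W_*$ and $0<\epsilon\le\rho\tau^2/4$. With
probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $X$ with
$F(X)-F_*\le\epsilon$, and for all $1\le t\le T$,
\[
F(X_t)-F_*\le C_1\rho\tau^2\log^2(m+n)
\left[\frac1{t^3}+\min\Big\{1,\frac dk\Big\}
\Big(\frac1{t^2}+\frac1{kt}\Big)\right],
\]
where $C_1$ is an absolute constant. Each iteration takes time
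\[
\tO\Big(kJ(\|\Omega\|_1+m)+mk^2+\min\{k,m\}^3\sqrt{1+k/d}\Big).
\]
\end{theorem}

For $t\le k$, the bracket is at most $3\min\{d,t\}/t^3$. The three terms in the
cost account for sparse products, operations on the basis $V$, and the heavy
block. A suitable choice of $k$ gives the following bound on the total cost.

\begin{corollary}\label{cor:time}
With $k=\lceil\min\{(d\kappa_\epsilon)^{1/3},\kappa_\epsilon^{1/2}\}\rceil$,
Algorithm~\ref{alg:main} stops after $\tO(k)$ iterations. Its total time is
\[
\tO\Big((d\kappa_\epsilon)^{2/3}J(\|\Omega\|_1+m)+dm\,\kappa_\epsilon^{7/6}\Big).
\]
For fixed $\rho,\lambda,\tau$, this is
$\tO\big((d^{2/3}\|\Omega\|_1+dm)\,\epsilon^{-7/6}\big)$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Cost of reaching accuracy $\epsilon$ for fixed $\rho,\lambda,\tau,d$,
up to logarithmic factors.}\label{tab:compare}
\begin{tabular}{l|c|c|c|l}
\hline
algorithm & spectral steps & vectors per step & sparse products & extra conditions\\
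\hline
AIS-Impute \cite{yao} & $\epsilon^{-1/2}$ & $k_t\ge\breve k_t$ &
$\epsilon^{-1}\max_tk_t$ & rank and gap\\
Frank--Wolfe \cite{jaggi,lan} & $\epsilon^{-1}$ & $1$ & $\epsilon^{-3/2}$ & none\\
hybrid method \cite{garber25} & burn-in $+\,\epsilon^{-1/2}$ & target rank &
--- & complementarity\\
SI-Impute & $\epsilon^{-1/3}$ & $\epsilon^{-1/3}$ & $\epsilon^{-7/6}$ & none\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} sets these bounds beside earlier ones. The gains have a
definite range. The accelerated proximal bound is $O(\rho\|X_*\|_F^2/T^2)$,
while ours involves the nuclear norm. In the setting of \eqref{eq:intro} with
$k=T$, ours is smaller once $T\gg d\,\mathrm{rank}(X_*)\log^2\nu$. The product
count improves on Frank--Wolfe once $\kappa_\epsilon\gg d^2$, and matches it up
to logarithms otherwise. When the conditions of \cite{yao} do hold with a small
$k_t$, AIS-Impute can use fewer products. When $m$ is small compared with
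$1/\epsilon$, dense methods can be faster.

\section{Conclusion}

In this paper, we showed that the $O(1/T^2)$ rate for nuclear norm matrix
completion can be improved by using the observation pattern. An implicit step on
a few rows and columns gives the rate $\tO(\min\{d,T\}/T^3)$ for all smooth
convex losses, without rank or gap conditions. On sparse patterns, it also
lowers the exponent of $1/\epsilon$ in the running time from $3/2$ to $7/6$.
The results are theoretical: the constants are not optimized and we report no
experiments. We do not know whether the exponents are optimal, and we have not
treated the tensor model of \cite{yao}.

\appendices
\section{Proofs}\label{app:proof}

Throughout, the constants in $e^{O(L)}$ are absolute and do not depend on $C_0$.
The quantities $\nu$, $N$, $T$, $K$, $1/c$, $1/\alpha$, $\beta/\tau$ and
$\eta\rho\tau=4\kappa/N$ are all at most $e^{O(L)}$.

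\subsection{Proposition~\ref{pr:lift}}

\begin{proof}
Let $S\succeq0$ have upper right block $X$, with singular pairs $(u_l,v_l)$.
Evaluate the quadratic form of $S$ at the vectors $[u_l;-v_l]$ and sum over $l$.
This gives $2\|X\|_*\le\tr S$. Taking $S=D^{-1/2}WD^{-1/2}$ shows
$F(X(W))\le\bF(W)$. Equality holds at $W_*$, so $W_*$ minimizes $\bF$ over the
positive semidefinite cone. Hence $G_*=\nabla\bF(W_*)$ satisfies
\begin{equation}\label{eq:opt}
G_*\succeq0,\qquad\ip{G_*,W_*}=0 .
\end{equation}
Let $S_*$ be the gradient of the loss term of \eqref{eq:mc} at $X_*$. Optimality
of $X_*$ gives $\|S_*\|_2\le\lambda$. Since $D\succeq I$ and
\[
G_*=\frac12D^{-1/2}\begin{bmatrix}\lambda I&S_*\\S_*^\top&\lambda I\end{bmatrix}
D^{-1/2},
\]
we get $\|G_*\|_2\le\lambda$.

For $(i,j)\in\cE$, let $\ell_{ij}(x)=\frac12\ell(\sqrt{a_{ij}}\,x,o)$, where $o$
is the corresponding observation. The loss term of $\bF$ is
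$\sum_{\cE}\ell_{ij}(W_{ij})$. Each $\ell_{ij}$ is convex, and its derivative is
$\rho a_{ij}$-Lipschitz. Therefore
\[
\frac{(\ell_{ij}'(x)-\ell_{ij}'(y))^2}{2\rho a_{ij}}
\le\ell_{ij}(x)-\ell_{ij}(y)-\ell_{ij}'(y)(x-y)\le\frac\rho2(x-y)^2 .
\]
Summing gives \eqref{eq:smooth}. Finally, \eqref{eq:smooth} and \eqref{eq:opt}
give $\bF(0)-F_*\le\frac\rho2\|W_*\|_F^2\le\rho\tau^2/2$.
\end{proof}

\subsection{Proposition~\ref{pr:regret}}

Let $\cB(A,B)=\Phi(A)-\Phi(B)+\ip{\psi(B)^2,A-B}$ be the Bregman divergence of
$\Phi$. We first bound it from below.

\begin{lemma}\label{lem:hell}
For symmetric $A,B$, we have $\|\psi(A)-\psi(B)\|_F^2\le2s\,\cB(A,B)$ and
$\|\psi(A)-\psi(B)\|_F\le s\|A-B\|_F$.
\end{lemma}

\begin{proof}
For scalars $x,y$,
\[
(\psi(x)-\psi(y))^2=\int_y^x2(\psi(y)-\psi(u))(-\psi'(u))\,du,\qquad
\cB(x,y)=\int_y^x(\psi(y)^2-\psi(u)^2)\,du .
\]
For $u$ between $y$ and $x$, the factor $\psi(y)-\psi(u)$ is zero or has the
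sign of $x-y$. Also $0\le-\psi'(u)\le s\psi(u)\le s(\psi(y)+\psi(u))$ for
$u\ne1$. This proves the first claim for scalars. The second holds for scalars
because $|\psi'|\le s$.

Now let $(x_i,u_i)$ and $(y_j,v_j)$ be orthonormal eigenpairs of $A$ and $B$.
Each of $\|\psi(A)-\psi(B)\|_F^2$, $\cB(A,B)$ and $\|A-B\|_F^2$ equals the sum
over $i,j$ of its scalar version at $(x_i,y_j)$, with weight $(u_i^\top v_j)^2$.
Both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:regret}]
Put $E=A^+-B$, $\Delta=\psi(B)-\psi(A^+)$ and $b=\cB(A^+,B)$. As $\cB\ge0$,
\begin{align*}
b&\le\cB(A^+,B)+\cB(B,A^+)=\ip{\psi(B)^2-\psi(A^+)^2,E}
=\ip{\psi(B)\Delta+\Delta\psi(B)-\Delta^2,E}\\
&\le2\|E\psi(B)\|_F\|\Delta\|_F+\|E\|_2\|\Delta\|_F^2
\le2\sqrt{2sb}\,\|E\psi(B)\|_F+b/6 .
\end{align*}
The last step uses Lemma~\ref{lem:hell}. Hence $b\le12s\|E\psi(B)\|_F^2$.
Applying the lemma once more,
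\[
b\le24s\|E\psi(A)\|_F^2+24s\|E\|_2^2\,\|\psi(A)-\psi(B)\|_F^2
\le24s\|E\psi(A)\|_F^2+\cB(A,B).
\]
It remains to note that $b-\cB(A,B)=\Phi(A^+)-\Phi(A)+\ip{\psi(B)^2,A^+-A}$.
\end{proof}

\subsection{Lemma~\ref{lem:near}}

\begin{proof}
Since $A\succeq I$ and $3c\le1/(4s)$, we have $B\succeq(1-\frac1{4s})A$.
Monotonicity of eigenvalues and Bernoulli's inequality give
$\tr B^{-q}\le(1-\frac1{4s})^{-2s}\tr A^{-q}\le1$. Thus $B\succeq I$, and
$\tr B^{-2s}\le\tr B^{-q}\le1$.
\end{proof}

\subsection{Proposition~\ref{pr:heavy}}

\begin{proof}
By (R2) and \eqref{eq:backward}, $R^{-1}\succeq A-2cI$. Lemma~\ref{lem:near}
gives $\tr R^{2s}\le1$ and $\sum_iz_i\le2$. Since $R_0=\pi(A)$, the matrix
$R_0^{2s}$ lies between $(1-\zeta)^{2s}A^{-2s}$ and $(1+\zeta)^{2s}A^{-2s}$.
Each of the two terms in $\hat z_i$ is a diagonal entry of $R_0^{2s}$ or
$R^{2s}$, multiplied by a $\chi^2_p/p$ variable. With high probability all these
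variables lie in $[3/4,5/4]$, and then $z_i/2\le\hat z_i\le2z_i$ for all $i$.

It follows that $\sum_i\hat z_i\le4$ and, by \eqref{eq:a},
$\sum_i\sum_ja_{ij}\hat z_j\le4d$. An index $i\notin H$ therefore has
$\hat z_i\le1/(2k)$ and $\sum_ja_{ij}\hat z_j\le d/(2k)$. This gives
\eqref{eq:light}.

Let $E'=E-E_H$. Row $j$ of $\psi(A)=A^{-s}$ has norm at most $\sqrt{z_j}$. By
the triangle and Cauchy--Schwarz inequalities,
\[
\|E'\psi(A)\|_F^2\le\sum_i\Big(\sum_j|E'_{ij}|\sqrt{z_j}\Big)^2
\le\sum_i\Big(\sum_{j:(i,j)\in\cE}\frac{E_{ij}^2}{a_{ij}}\Big)
\Big(\sum_{j:(i,j)\notin H\times H}a_{ij}z_j\Big).
\]
If $i\notin H$, the last factor is at most $d/k$ by the second bound in
\eqref{eq:light}. If $i\in H$, only indices $j\notin H$ occur in it, and it is
at most $d/k$ by the first bound and \eqref{eq:a}. So
$\|E'\psi(A)\|_F^2\le(d/k)\|E\|_a^2$. As $\|\psi(A)\|_2\le1$, the left side is
also at most $\|E\|_a^2$.
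\end{proof}

\subsection{Proposition~\ref{pr:krylov}}

\begin{proof}
From $B^{-1}-R=-RCB^{-1}$, the range of $B^{-1}-R$ lies in $\cK_1$. Therefore
\begin{equation}\label{eq:shift}
B^{-1}e_i\in\cK_1\ \ (i\in H),\qquad B^{-1}\cK_l\subseteq\cK_{l+1}.
\end{equation}
The identity $B^{-l}-R^l=R(B^{-(l-1)}-R^{l-1})+(B^{-1}-R)B^{-(l-1)}$ shows by
induction that the range of $B^{-l}-R^l$ lies in $\cK_l$. Thus
$(I-P)B^{-s}=(I-P)R^s$, and
\[
B^{-2s}=B^{-s}PB^{-s}+B^{-s}(I-P)B^{-s}=B^{-s}PB^{-s}+Z .
\]
If $B^{-1}x=Vy$, then $V^\top x=(V^\top BV)y$. Hence
$B^{-1}x=V(V^\top BV)^{-1}V^\top x$ whenever $B^{-1}x\in\cK_{2s}$. By
\eqref{eq:shift}, this can be applied $s$ times in succession starting from
$x\in\cK_s$, and $2s$ times starting from $x=e_i$ with $i\in H$. We obtain
$B^{-s}P=QP$ and $B^{-2s}e_i=Q^2e_i$, which prove the two claims.
\end{proof}

\subsection{Proposition~\ref{pr:sample}}

\begin{proof}
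Consider one candidate, and let $\Xi'$ be its difference from $Z$. The $(i,j)$
entry of the candidate is an average of $p$ independent products of two jointly
Gaussian variables, with variances $Z_{ii},Z_{jj}$ and covariance $Z_{ij}$. By
Bernstein's inequality for subexponential variables,
\begin{equation}\label{eq:entry}
|\Xi'_{ij}|\le\sqrt{Z_{ii}Z_{jj}/k}
\end{equation}
except with probability $2e^{-c_0p/k}$, where $c_0>0$ is absolute.

Next, $\xi=\ip{G,\Xi'}$ has the form $\sum_l\mu_l(g_l^2-1)$ with independent
standard normal $g_l$. So $\mathbb E\xi^4\le15\sigma^4$, where
$\sigma^2=\mathbb E\xi^2$. H\"older's inequality gives
$\mathbb E|\xi|\ge\sigma/\sqrt{15}$. Since $\mathbb E\xi=0$, we also have
$\mathbb E|\xi|\le2\sigma\Pr(\xi\le0)^{1/2}$. Hence $\Pr(\xi\le0)\ge1/60$, which
also holds if $\sigma=0$. With high probability, all candidates satisfy
\eqref{eq:entry} for all $i,j$, and some candidate has $\xi\le0$. The selected
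one then has $\ip{G,\Xi}\le0$.

As $Z\preceq R^{2s}$, we have $Z_{ii}\le z_i$ and $\tr Z\le1$. Thus
\eqref{eq:entry} gives $\tr\hat Z\le2$. Moreover, $Z_{ii}=0$ for $i\in H$, so
\[
\sum_{i,j}a_{ij}\Xi_{ij}^2\le\frac1k\sum_{i\notin H}Z_{ii}\sum_ja_{ij}Z_{jj}
\le\frac\alpha k .
\]
Here the inner sum is at most $d/k$ by \eqref{eq:light}, and at most $\tr Z$
by \eqref{eq:a}. The last claim now follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proposition~\ref{pr:small}}

\begin{proof}
Since $\ell_{ij}'$ is $\rho a_{ij}$-Lipschitz and $a_{ij}\le1$, for
$\theta,\theta'\ge0$ we have
\begin{equation}\label{eq:lipT}
\|\cT_\theta(Y)-\cT_{\theta'}(Y')\|_a\le
\eta\rho\big(\theta\|Y-Y'\|_F+|\theta-\theta'|\,\|Y'-W\|_F\big).
\end{equation}

\emph{Existence.} On the $r\times r$ matrices $0\preceq M\preceq I$, define
\[
u(M)=\ip{V^\top\hat AV,M}-\frac{2s}q\tr M^{q/(2s)} .
\]
The function $-\frac{2s}qx^{q/(2s)}$ has derivative $-x^{-1/(2s)}$, and its
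second derivative is at least $1/(2s)$ on $(0,1]$. So $u$ is
$1/(2s)$-strongly convex in the Frobenius norm. For symmetric $S$, minimizing
eigenvalue by eigenvalue gives
\begin{equation}\label{eq:argmin}
\arg\min_{0\preceq M\preceq I}\ \ip{S,M}+u(M)=\psi(V^\top\hat AV+S)^2 .
\end{equation}
Let $g_0=0$. For $\theta>0$, write $\Delta=\beta VMV^\top-W$ and let
\[
g_\theta(M)=\frac\eta{\theta\beta}\sum_{(i,j)\in\cE\cap(H\times H)}
\big[\ell_{ij}(W_{ij}+\theta\Delta_{ij})-\theta\Delta_{ij}\ell'_{ij}(W_{ij})\big].
\]
This function is convex, and
$\nabla g_\theta(M)=V^\top\cT_\theta(\beta VMV^\top)_HV$. By \eqref{eq:lipT},
the gradient is Lipschitz with constant
$\eta\rho\theta\beta\le128s\kappa/N^2\le1/(2s\alpha)$.

Let $M_\theta$ minimize $g_\theta+u$, and put
$C_\theta=\cT_\theta(\beta VM_\theta V^\top)_H$. Then $M_\theta$ also minimizes
$\ip{\nabla g_\theta(M_\theta),\cdot}+u$. By \eqref{eq:argmin},
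$VM_\theta V^\top=Q(C_\theta)^2$, and so $C_\theta$ solves \eqref{eq:fixed}.

\emph{Dependence on $\theta$.} Adding the optimality conditions for $\theta$ and
$\theta'$ and using strong convexity,
\[
\|M_\theta-M_{\theta'}\|_F\le
2s\|\nabla g_\theta(M_{\theta'})-\nabla g_{\theta'}(M_{\theta'})\|_F .
\]
By \eqref{eq:lipT} and (R3), this is at most $e^{O(L)}|\theta-\theta'|$. A
second use of \eqref{eq:lipT} gives the claim for $C_\theta$.

\emph{Computation.} We use an estimate sequence \cite{nesterov}. Let
$f=g_\theta+u$ and $b=\sqrt\alpha/2$. Let $f_y$ be $u$ plus the tangent plane of
$g_\theta$ at $y$. Then
$f_y\le f\le f_y+\frac1{4s\alpha}\|\cdot-y\|_F^2$. Start from $\phi=f_0$ and
$x=z=\arg\min\phi$, and repeat
\[
y=(1-b)x+bz,\quad \phi^+=(1-b)\phi+bf_y,\quad z^+=\arg\min\phi^+,\quad
x^+=(1-b)x+bz^+ .
\]
Every $\phi$ is $u$ plus an affine function, and satisfies $\phi\le f$. Since
$x^+-y=b(z^+-z)$,
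\begin{align*}
f(x^+)&\le(1-b)f(x)+bf_y(z^+)+\tfrac1{16s}\|z^+-z\|_F^2,\\
\phi^+(z^+)&\ge(1-b)\phi(z)+bf_y(z^+)+\tfrac{1-b}{4s}\|z^+-z\|_F^2 .
\end{align*}
Thus $f(x)-\phi(z)$ shrinks by the factor $1-b$ in each step. It starts below
$\nu/\alpha$, and it bounds $\|x-M_\theta\|_F^2/(4s)$. By \eqref{eq:lipT}, the
matrix $C=\cT_\theta(\beta VxV^\top)_H$ is accurate enough after
$O(C_0L/\sqrt\alpha)$ steps. A step uses \eqref{eq:argmin} and the rows of $V$
indexed by $H$. It costs $O((r+|H|)^3)=\tO(\min\{k,m\}^3)$.
\end{proof}

\subsection{Proposition~\ref{pr:search}}

\begin{proof}
Write $\approx$ for equality up to $e^{O(L)}\zeta$. The error is measured in
$\|\cdot\|_a$ for $C$, $C_\theta$ and $E$, and in $\|\cdot\|_F$ for other
matrices. By Lemma~\ref{lem:hell} and $0\le\psi\le1$, the maps $\psi(\cdot)$,
$\psi(\cdot)^2$, $Q(\cdot)^2$ and $Y(\cdot)/\beta$ are $2s$-Lipschitz in the
Frobenius norm.

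Let $C$ belong to the returned $\theta$. The test was passed, so
$\|C\|_a\le c$ and $\|E\|_a\le c$. By (R2) and \eqref{eq:backward}, the matrix
$B=R^{-1}+C$ satisfies $B\succeq A-3cI$. Hence $B\succeq I$ and
$V^\top BV\succeq I$. With \eqref{eq:backward}, this gives
$Q(C)\approx V(V^\top BV)^{-s}V^\top$. Proposition~\ref{pr:krylov} and
$\Xi_H=0$ now yield
\[
Y/\beta\approx B^{-2s}+\Xi,\qquad
Y_H/\beta\approx(Q(C)^2)_H\approx(Q(C_\theta)^2)_H .
\]
As $\cT_\theta$ acts entrywise, \eqref{eq:lipT} and \eqref{eq:fixed} give
\begin{equation}\label{eq:consistent}
E_H\approx C_\theta\approx C .
\end{equation}
So $B\approx\hat A+E_H$, and $Y/\beta\approx\psi(\hat A+E_H)^2+\Xi$. Both $A$
and $\hat A$ lie between $I$ and $KI$, so $\|\eta G+E\|_F\le\sqrt\nu K+c$.
Claim (b) follows when $C_0$ is large.

For (a), suppose that $2/N$ fails the test. Let
\[
\omega(\vartheta)=\max\{\|C_\vartheta\|_a,\ \|\cT_\vartheta(Y(C_\vartheta))\|_a\}.
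\]
Every proposal has trace at most $\beta(\nu+2)$. By Proposition~\ref{pr:small},
\eqref{eq:lipT} and (R3), $\omega$ is $e^{O(L)}$-Lipschitz, and the quantity
tested at $\vartheta$ is $\approx\omega(\vartheta)$. The returned $\theta$ is
within $\zeta$ of a value that fails. Hence
$\max\{\|C\|_a,\|E\|_a\}\ge c-e^{O(L)}\zeta$. By \eqref{eq:consistent},
$\|C\|_a\le\|E\|_a+e^{O(L)}\zeta$. Thus $\|E\|_a\ge c/2$ when $C_0$ is large.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
Each iteration has three random subroutines, covered by Lemma~\ref{lem:lanczos}
and Propositions~\ref{pr:heavy} and~\ref{pr:sample}. With probability at least
$1-\delta$, each call whose hypotheses hold also satisfies its conclusion. We
work on this event.

\emph{Basic bounds.} The matrix $W$ is always positive semidefinite. By
\eqref{eq:smooth}, an update in step~6 lowers $\bF$ by at least
$\gamma^2/(2\rho)=h/N$. So $\bF(W)$ never increases. Such an update adds
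$\gamma/\rho\le\tau$ to $\tr W$. Step~11 averages $W$ with a matrix of trace at
most $\beta(\nu+2)$. This proves the conditions on $W$ in (R3).

Consider a stage that starts with $\bF(W)-F_*\le2h$. By
Proposition~\ref{pr:lift}, the first stage does. Throughout the stage,
\eqref{eq:smooth} and \eqref{eq:opt} give $\|G-G_*\|_F^2\le4\rho h$. Hence
$\|G\|_2\le\lambda+2\sqrt{\rho h}$, as step~5 requires. Every update of $A$ adds
$\eta G+E$ with $\|E\|_2\le c$. Since $N>80$,
\begin{equation}\label{eq:K}
\|A\|_2,\ \|\hat A\|_2\le2+5N\big(\eta(\lambda+2\sqrt{\rho h})+c\big)
\le2+20\lambda\tau/h+47\sqrt\kappa\le K .
\end{equation}
So (R3) holds. Whenever step~7 is reached, $\lambda_{\min}(G)\ge-2\gamma$, which
is (R2).

\emph{Progress in a stage.} Suppose, for a contradiction, that the stage ends
with $\bF(W)-F_*>h$. By step~11, every trial point of the stage then has
$\bF(W^+)-F_*>h$. Define
\[
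\Pi(A)=\beta\Phi(A)+\ip{A,W_*}.
\]
For $A\succeq I$, we have $\Pi(A)\ge8\tau\tr A^{-q}>0$. Since $2^q\ge4\nu$, we
also have $\Pi(2I)\le4\tau$. We show by induction that each update in step~10
keeps $A\succeq I$ and lowers $\Pi$ by at least $\tau/N$. This maintains (R1).
The state is then regular whenever step~7 is reached, and step~8 never skips an
iteration.

Consider an update in step~10. Put $G^+=\nabla\bF(W^+)$, $E=\eta(G^+-G)$ and
$A^+=A+\eta G^+=\hat A+E$. As $A^+\succeq A-2cI$, Lemma~\ref{lem:near} gives
$A^+\succeq I$. By the test in step~10 and \eqref{eq:smooth},
\[
\frac hN>\bF(W)-\bF(W^+)\ge\theta\ip{G^+,W-Y}+\frac{\|E\|_a^2}{2\rho\eta^2}.
\]
By Proposition~\ref{pr:search}(a), either $\theta=2/N$, or the last term is at
least $c^2/(8\rho\eta^2)=h/N$. In both cases $\ip{G^+,W-Y}<h/2$. Convexity then
gives
\begin{equation}\label{eq:cut}
\ip{G^+,W_*-Y}=\ip{G^+,W_*-W^+}+(1-\theta)\ip{G^+,W-Y}\le-h+\frac h2=-\frac h2 .
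\end{equation}

Apply Proposition~\ref{pr:regret} with $B=\hat A+E_H$. This is allowed because
$A^+-B=E-E_H$ has norm at most $c$. Using Proposition~\ref{pr:heavy} in the
first line and Proposition~\ref{pr:search}(b) in the second,
\begin{align*}
\Pi(A^+)-\Pi(A)&\le\eta\ip{G^+,W_*-\beta\psi(B)^2}+24s\beta\alpha c^2\\
&\le\eta\ip{G^+,W_*-Y}+\beta\ip{\eta G+E,\Xi}+\frac\tau{3N}+24s\beta\alpha c^2\\
&\le-\frac{\eta h}2+\beta c\sqrt{\frac\alpha k}+\frac\tau{3N}
+24s\beta\alpha c^2\\
&\le-\frac\tau N .
\end{align*}
The third line uses \eqref{eq:cut} and Proposition~\ref{pr:sample}. The last
uses $\eta h=4\tau/N$ and \eqref{eq:three}. This completes the induction.

As $0<\Pi\le4\tau$, fewer than $4N$ iterations update $A$. Every other iteration
lowers $\bF(W)$ by at least $h/N$, so there are fewer than $N$ of those. But the
stage has $5N$ iterations, a contradiction. Hence the stage ends with
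$\bF(W)-F_*\le h$. By induction over the stages and Proposition~\ref{pr:lift},
the output has error at most $\epsilon$.

\emph{Rate.} Let $\mathcal N$ be the maximum in \eqref{eq:stage}, so that
$N\le2\mathcal N$. It grows by a factor of at least $2^{1/3}$ from one stage to
the next. If iteration $t$ belongs to the stage with parameter $h$, then
\begin{equation}\label{eq:count}
t\le10\mathcal N\sum_{j\ge0}2^{-j/3}\le50\mathcal N .
\end{equation}
Considering which term attains the maximum in $\mathcal N$, we get
\[
\frac1{\bar\kappa}\le\max\Big\{\frac{50^3}{t^3},\ \frac{50^2\alpha}{t^2},\
\frac{50\alpha}{kt}\Big\}.
\]
Since $F(X_t)-F_*\le2h=2^{20}s^2\rho\tau^2/\bar\kappa$, the rate follows.

\emph{Time.} All inner loops have prescribed lengths, so the following count
also covers states that are not regular. A product with $G$, $A$ or $\hat A$
costs $O(\|\Omega\|_1+m)$, and $\sqrt K=O(J)$.
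\begin{itemize}
\item Since $N\le2\bar\kappa$, we have $1/(Nc)=\sqrt{N/(128\kappa)}=O(s)$. With
\eqref{eq:K}, this gives $(\lambda+2\sqrt{\rho h})/\gamma=O(sK)$. So step~5 uses
$\tO(J)$ products.
\item Step~7 applies $R_0$ or $R$ to $\tO(k)$ vectors, which takes $\tO(kJ)$
products. Forming $V$ and $V^\top\hat AV$, applying $P$, and evaluating the
candidates on $\cE$ and the diagonal take $\tO(k\|\Omega\|_1+mk^2)$ time.
\item Step~9 tests $\tO(1)$ values of $\theta$. A test uses
Proposition~\ref{pr:small}, with $\alpha^{-1}\le1+k/d$. It then forms a factor
of $Y$, and the entries of $Y$ on $\cE$ and the diagonal, in
$\tO(k\|\Omega\|_1+mk^2)$ time.
\end{itemize}
The remaining steps cost no more than these. Adding up gives the stated bound.
\end{proof}

\subsection{Corollary~\ref{cor:time}}

\begin{proof}
The choice of $k$ gives $\kappa_\epsilon\le k^3$ and
$\alpha\kappa_\epsilon\le k^2$. The last stage has $\kappa<2\kappa_\epsilon$, so
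\eqref{eq:count} yields $T=O(s^2k)$. By Theorem~\ref{thm:main} and
$\min\{k,m\}^3\le mk^2$, the total time is
\[
\tO\big(k^2J(\|\Omega\|_1+m)+mk^3\sqrt{1+k/d}\big).
\]
Finally, $k\le2(d\kappa_\epsilon)^{1/3}$ and $k/d\le2\kappa_\epsilon^{1/3}$.
\end{proof}

\end{document}
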